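# The Price of Stability in Iterative Guided Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic frame-less reconstruction methods are considered in a Hilbert space, in exact arithmetic, for all guiding subspaces whose largest nontrivial angle with the sampling subspace is at most $\theta$. A method is required to be as accurate as $m$ conjugate gradient steps on every signal. It must also be Hölder continuous on the unit ball of samples, with exponent $\alpha$ and a constant independent of $m$ and of the dimension. It is proved that $(s_*+o(1))m$ applications of the guiding projector are necessary and sufficient as $m\to\infty$. The factor $s_*(\theta,\alpha)$ is expressed through elliptic integrals and has the order $1+\alpha\tan\theta$. For Lipschitz stability, it exceeds one exactly when $\theta>\pi/4$, and grows as $(0.6627\ldots)\tan\theta$. Any smaller factor forces the stability constant to grow exponentially in $m$.

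*Iteration law: "More haste, less speed."*

## I. Introduction

Guided reconstruction completes a sampled signal by bringing it as close as possible to a guiding subspace. Knyazev, Gadde, Mansour, and Tian [1] base it on axioms. One of them, (A4), asks the reconstruction to respond proportionally to perturbations of the signal. They verify this axiom for the exact reconstruction, and recommend computing that reconstruction by conjugate gradients (CG), on the grounds that CG is optimal.

These two guarantees concern different maps. A user receives a CG iterate, which depends nonlinearly on the sample. Linear iterations are stable, and the Chebyshev iteration even reproduces the worst-case rate of CG. However, they lose the ability of CG to converge much faster on particular signals.

We ask whether any algorithm can combine the stability of the exact reconstruction with the signal-by-signal accuracy of CG, and we determine the cost of doing so.

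### A. Notation

The real Hilbert space $\mathcal H$ contains closed sampling and guiding subspaces $\mathcal S$ and $\mathcal T$, with orthoprojectors $\mathbf S$ and $\mathbf T$. We write $\mathbf S^\perp=\mathbf I-\mathbf S$ and $\mathbf T^\perp=\mathbf I-\mathbf T$. The subspace $\mathcal S$ is fixed, and both $\mathcal S$ and $\mathcal S^\perp$ have infinite dimension. Only the lower bounds use this assumption.

Fix $0<\theta<\pi/2$ and $0<\alpha\le1$, and put
$$a=\cos^2\theta,\qquad \tau=1/\alpha .$$
We call $\mathcal T$ *admissible* if its largest nontrivial angle with $\mathcal S$ satisfies $\theta_{\max}\le\theta$.

Let $\mathcal N=\mathcal S^\perp\ominus(\mathcal S^\perp\cap\mathcal T)$. For admissible $\mathcal T$, the operator $\mathbf K=(\mathbf S^\perp\mathbf T^\perp)|_{\mathcal N}$ is self-adjoint with spectrum in $[a,1]$. The minimum norm consistent reconstruction from a sample $\mathbf y\in\mathcal S$ satisfies
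$$\hat{\mathbf f}=\mathbf y+\mathbf x^*,\qquad \mathbf K\mathbf x^*=\mathbf S^\perp\mathbf T\mathbf y,\qquad \|\hat{\mathbf f}\|\le\|\mathbf y\|/\cos\theta;\tag{1}$$
see [1, Theorem 8] and its proof.

The energy norm on $\mathcal N$ is $\|\mathbf x\|_K=\|\mathbf T^\perp\mathbf x\|\ge\cos\theta\,\|\mathbf x\|$. Since $\mathbf T^\perp\hat{\mathbf f}\perp\mathcal S^\perp$,
$$\|\mathbf T^\perp(\mathbf y+\mathbf x)\|^2=\|\mathbf T^\perp\hat{\mathbf f}\|^2+\|\mathbf x^*-\mathbf x\|_K^2 .\tag{2}$$
In particular, $\|\mathbf x^*\|_K\le\|\mathbf y\|$.

Let $\mathcal P_n$ be the set of real polynomials of degree at most $n$ with value one at zero. Let $\mathcal P_n[b]$ consist of those whose zeros all lie in $[b,1]$. The $m$th CG iterate $\mathbf x_m$, started at zero, satisfies $\mathbf x^*-\mathbf x_m=p(\mathbf K)\mathbf x^*$, where $p$ minimizes the energy norm of this vector over $\mathcal P_m$. The zeros of $p$ are Ritz values, so $p\in\mathcal P_m[a]$.

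### B. Prior work

The closest results concern the sensitivity of CG itself. Eicke, Louis, and Plato [2] show that its iterates can be discontinuous in the data of an ill-posed problem. Gratton, Titley-Peloquin, Toint, and Tshimanga Ilunga [3] compute and bound the Jacobian of an iterate with respect to the right-hand side.

Rounding errors, a different perturbation, are analyzed in [4]–[6]. In that setting, Musco, Musco, and Sidford [5] bound from below the degree of polynomials that must be accurate on small intervals around the eigenvalues. They point out that this is not an unconditional lower bound for algorithms.

Lower bounds for general matrix-vector algorithms, from Nemirovsky [7] to Dereziński, Epperly, and Meyer [8], concern accuracy alone. The barriers of [9], [10] do oppose accuracy to stability, but the resource there is the number of samples. Here the samples already determine a stable reconstruction, and the resource is computation. We know of no earlier determination of the number of extra iterations that stability requires.

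We use several established ideas: the resisting oracle of [7], incomplete polynomials [11], logarithmic potentials for CG asymptotics [12], and the comb representation of real-rooted polynomials [13].

### C. Main contributions

For fixed $\theta$ and $\alpha$, we find the exact asymptotic cost of matching CG stably by a deterministic method (Theorem 1).

The lower bound allows arbitrary adaptive queries and nonlinear processing. It only assumes that the method is exact whenever CG is. The upper bound is attained by algorithms that match CG on every signal. Thus the two guarantees of [1] can be merged at asymptotically no cost for $\theta\le\pi/4$, and cannot for any larger angle.

## II. Speed and Stability of Frame-less Reconstruction

A *method with $n$ calls* knows $\mathcal S$ and $\theta$ and receives $\mathbf y$. It evaluates $\mathbf T$ on at most $n$ vectors, each chosen deterministically from the information obtained so far, and returns $\mathbf R(\mathbf y)\in\mathcal H$. All other operations are free and exact. For example, $m$ CG steps take $m+1$ calls.

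We consider three requirements, each for all admissible $\mathcal T$.

**(C1)** *Stability*: $\|\mathbf R(\mathbf y)-\mathbf R(\mathbf y')\|\le L\|\mathbf y-\mathbf y'\|^\alpha$ whenever $\|\mathbf y\|,\|\mathbf y'\|\le1$.

**(C2)** *CG accuracy*: for every $\mathbf y$, we have $\mathbf R(\mathbf y)=\mathbf y+\mathbf x$ with $\mathbf x\in\mathcal N$ and $\|\mathbf x^*-\mathbf x\|_K\le\|\mathbf x^*-\mathbf x_m\|_K$.

**(C3)** *Finite termination*: $\mathbf R(\mathbf y)=\hat{\mathbf f}$ whenever $\mathbf x_m=\mathbf x^*$.

Requirement (C1) with $\alpha=1$ is a quantitative form of (A4). Requirement (C2) implies (C3), and would still do so with an extra constant factor or another norm.

For $a<c<d<1$, define
$$\omega(\lambda)=\left|\frac{\lambda-d}{(\lambda-a)(\lambda-c)(\lambda-1)}\right|^{1/2},\qquad I_0=\int_0^a\omega,\quad I_1=\int_a^c\omega,\quad I_2=\int_c^d\omega,$$
and
$$s_*=s_*(\theta,\alpha)=\sup\Big(\{1\}\cup\{\pi/I_1:\ a<c<d<1,\ I_0<\alpha I_2\}\Big).\tag{3}$$

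We also need
$$\kappa_r=1+\inf_{t>0}\frac{\cosh^2rt}{\sinh^2t}\quad(r\ge1),\qquad \sigma=\min\{r\ge1:\ 1/a\le\kappa_r\}.\tag{4}$$
The function $\kappa_r$ increases continuously from $\kappa_1=2$ to infinity. Equivalently, $\sigma$ is the least $r\ge1$ such that $\tan\theta\sinh t\le\cosh rt$ for all $t>0$.

**Theorem 1.** *Fix $L>2^{1-\alpha}/\cos\theta$. Let $N(m)$ be the least number of calls of a method satisfying (C1) and (C2). Then*
$$\lim_{m\to\infty}N(m)/m=s_*(\theta,\alpha).$$
*The same holds with (C3) in place of (C2). Moreover, $s_*(\theta,1)=\sigma$.*

For $\alpha=1$, the constant $L$ can be arbitrarily close to that of the exact reconstruction in (1). Theorem 1 follows from Theorems 2, 4, and 5 below.

## III. An Extrapolation Problem

Both bounds reduce to one quantity. For nodes $a\le\lambda_0<\dots<\lambda_n\le1$ and $H\ge0$, put
$$\ell_i=\prod_{j\ne i}\frac{\lambda_j}{|\lambda_j-\lambda_i|},\qquad \Lambda_m(H)=\sum_{i<m}\ell_i+e^H\sum_{i\ge m}\ell_i .$$
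Lagrange interpolation gives
$$q(0)=\sum_i(-1)^i\ell_i\,q(\lambda_i)\qquad(\deg q\le n).\tag{5}$$
Deleting the largest node decreases all remaining $\ell_i$. We show that $s_*$ is the threshold value of $n/m$ for the inequality $\Lambda_m(H)\ge e^{\alpha H}$.

### A. Below the threshold

**Definition 1.** Let $E_0$ and $E_1$ be disjoint closed subintervals of $[a,1]$, with $E_0$ on the left. An *obstruction of ratio $r$* is a function
$$v(\lambda)=\text{const}+\int\log|\lambda-z|\,d\nu(z)$$
with the following properties. The probability measure $\nu$ is supported on $E_0\cup E_1$, has a density in $L^{3/2}$, and satisfies $\nu(E_0)=1/r$. For some $h>0$,
$$v\ge0\text{ on }E_0,\qquad v\ge h\text{ on }E_1,\qquad v(0)<\alpha h .$$

The main example is the real part of the Schwarz–Christoffel map
$$\Phi(\lambda)=\int_a^\lambda\sqrt{\frac{z-d}{(z-a)(z-c)(z-1)}}\,dz,\qquad \operatorname{Im}\lambda<0,\tag{6}$$
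with the branch $\Phi'\sim1/\lambda$ at infinity. The derivative $\Phi'$ is the Cauchy transform of the probability density $\omega/\pi$ on $[a,c]\cup[d,1]$. The function $\operatorname{Re}\Phi$ equals $0$ on $[a,c]$, $I_2$ on $[d,1]$, and $I_0$ at zero. Hence every pair $c,d$ allowed in (3) gives an obstruction of ratio $\pi/I_1>1$.

**Lemma 1.** *Given an obstruction of ratio $r$ and $1\le s<r$, there is $\varepsilon>0$ with the following property. For all large $n$ there are nodes with $1-\lambda_n\ge n^{-4}$ and*
$$\Lambda_m(nh)\le e^{(\alpha h-\varepsilon)n}\qquad\text{for all }m\ge\lfloor n/s\rfloor .$$

*Proof.* Choose $\lambda_i\in E_0\cup E_1$ with $\nu([a,\lambda_i])=(i+\frac12)/(n+1)$. By Hölder's inequality, there is a constant $C$ such that
$$|\lambda_i-\lambda_j|\ge C^{-1}(|i-j|/n)^3,\qquad 1-\lambda_n\ge C^{-1}n^{-3}.$$

For fixed $\delta>0$, the kernel $k_\delta(x,z)=\log\max(|x-z|,\delta)$ is Lipschitz. Therefore
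$$\frac1n\sum_{j\ne i}k_\delta(\lambda_i,\lambda_j)\ge\int\log|\lambda_i-z|\,d\nu(z)-o(1)$$
uniformly in $i$. Removing the truncation lowers the left side by at most
$$\frac2n\sum_{1\le l\le n(C\delta)^{1/3}}\log\frac{C\delta n^3}{l^3}\le6(C\delta)^{1/3}.$$
Since $\delta$ is arbitrary, we obtain $\log\ell_i\le n\,(v(0)-v(\lambda_i))+o(n)$ uniformly in $i$.

For large $n$, all nodes with $i\ge\lfloor n/s\rfloor$ lie in $E_1$. Thus $\Lambda_m(nh)\le e^{nv(0)+o(n)}$, and $v(0)<\alpha h$. ∎

### B. Above the threshold

**Lemma 2.** *Let $\alpha<1$ and $s>s_*$. There is $n_0$ such that $\Lambda_m(H)\ge e^{\alpha H}$ for all nodes and all $H\ge0$, provided $n\ge\max(n_0,sm)$.*

*Proof.* Suppose that $\Lambda=\Lambda_m(H)<e^{\alpha H}$ along a sequence with $n\to\infty$ and $n\ge sm$. Let $V$ be the polynomial of degree $n$ with values $(-1)^i$ at $\lambda_i$ for $i<m$, and $(-1)^ie^H$ for $i\ge m$. Then $V(0)=\Lambda$, and the zeros $z_1,\dots,z_n$ of $V$ interlace the nodes.

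Applying (5) to the Chebyshev polynomial of $[a,1]$ shows that $\Lambda$ grows at least exponentially in $n$. So $H/n$ is bounded away from zero. Also $e^H=|V(\lambda_n)|\le\Lambda a^{-n}$, so $H/n$ is bounded because $\alpha<1$.

Pass to a subsequence along which $H/n\to h\in(0,\infty)$, and along which $n^{-1}\log\Lambda$ and the normalized zero counting measures converge. In the lower half-plane $\mathbb C_-$, locally uniformly,
$$\tfrac1n\log V\to F,\qquad F(\lambda)=F(0)+\int\log(1-\lambda/z)\,d\mu(z),\qquad F(0)\le\alpha h,$$
where $\mu$ is a probability measure on $[a,1]$.

We use the comb representation [13]. The function $\log V$ maps $\mathbb C_-$ conformally onto the strip $0<\operatorname{Im}\zeta<\pi n$ with the rays
$$\Big\{\operatorname{Im}\zeta=\pi j,\ \ \operatorname{Re}\zeta\le\max_{[z_j,z_{j+1}]}\log|V|\Big\},\qquad 0<j<n,$$
removed. Every ray reaches real part $0$, and those with $j\ge m$ reach $H$. After division by $n$ their spacing tends to zero. Hurwitz's theorem then shows that $F(\mathbb C_-)$ lies in the stepped half-strip
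$$\Omega_s=\{\operatorname{Re}\zeta>0,\ 0<\operatorname{Im}\zeta<\pi\}\setminus\{\operatorname{Re}\zeta\le h,\ \operatorname{Im}\zeta\ge\pi/s\}.$$

Choose $s'\in(s_*,s)$, so that $\Omega_s\subsetneq\Omega_{s'}$. Map $\mathbb C_-$ conformally onto $\Omega_{s'}$, sending $a,1,\infty$ to $0,\,h+\mathrm i\pi,\,\infty$. By the Schwarz–Christoffel formula, this map has the form (6), with $I_1=\pi/s'$ and $I_2=h$. Since $s'>s_*$, definition (3) gives $\Phi(0)=I_0\ge\alpha h$.

On $(-\infty,a)$ the function $F$ is strictly decreasing and nonnegative, hence positive. Similarly, $F-\mathrm i\pi$ is real and greater than $h$ on $(1,\infty)$. Thus $\Psi=\Phi^{-1}\circ F$ maps each of these two intervals into itself. By reflection, $\Psi$ extends to a holomorphic self-map of $\overline{\mathbb C}\setminus[a,1]$ that fixes infinity. It is not onto, because $\Omega_s\ne\Omega_{s'}$.

Let $g$ be the Green function of this domain with pole at infinity. The Schwarz lemma gives $g(\Psi(0))>g(0)$. Both $g$ and $\Phi$ strictly decrease on $(-\infty,a)$. Therefore $\Psi(0)<0$ and
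$$F(0)=\Phi(\Psi(0))>\Phi(0)\ge\alpha h,$$
a contradiction. ∎

## IV. Lower Bound

**Theorem 2.** *Every method satisfying (C3) needs at least $m$ calls. If $1\le s<s_*$, there is $\varepsilon>0$ such that, for all large $m$, every method with at most $sm$ calls satisfying (C1) and (C3) has $L\ge e^{\varepsilon m}$.*

*Proof.* Consider a method with $n$ calls, nodes with $\lambda_n<1$, and $H\ge0$.

Take a model space with orthonormal basis $\mathbf s_0,\dots,\mathbf s_n,\mathbf r_0,\dots,\mathbf r_n$. Let $\mathbf S_0$ project onto the span of the $\mathbf s_i$, and $\mathbf T_0$ onto the span of
$$\mathbf t_i=\sqrt{\lambda_i}\,\mathbf s_i+\sqrt{1-\lambda_i}\,\mathbf r_i .$$
Put $\phi_i=(n+1)^{-1/2}$ for $i<m$ and $\phi_i=e^{-H}(n+1)^{-1/2}$ for $i\ge m$. The signals
$$\mathbf f=\sum_{i<m}\phi_i\mathbf t_i,\qquad \mathbf f'=\sum_{i}\phi_i\mathbf t_i$$
lie in the unit ball, and $\|\mathbf f-\mathbf f'\|\le e^{-H}$.

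For $0\le j\le n$, define
$$\mathcal Z_j=\operatorname{span}\Big\{\sum_i\lambda_i^l\phi_i\mathbf t_i:\ 1\le l\le j\Big\},\qquad \mathcal W_j=\mathbb R\,\mathbf S_0\mathbf f'+\mathbf S_0\mathcal Z_j+\mathbf S_0^\perp\mathcal Z_j ,$$
and let $\mathcal W_{n+1}$ be the whole model space. These spaces are $\mathbf S_0$-invariant. Since $\mathbf T_0\mathbf S_0\mathbf t_i=\lambda_i\mathbf t_i$, we have $\mathbf T_0\mathcal W_{j-1}\subseteq\mathcal W_j$.

While the method runs, we build an isometry $\mathbf U$ into $\mathcal H$ with $\mathbf U\mathbf S_0=\mathbf S\mathbf U$. Define it on $\mathcal W_0$ and supply the sample $\mathbf U\mathbf S_0\mathbf f'$. Denote the queries by $\mathbf v_1,\dots,\mathbf v_n$ and the output by $\mathbf v_{n+1}$.

When $\mathbf v_j$ appears, extend $\mathbf U$ to $\mathcal W_j$ so that $\mathbf U(\mathcal W_j\ominus\mathcal W_{j-1})$ is orthogonal to $\mathbf v_1,\dots,\mathbf v_j$. For $j\le n$, answer $\mathbf U\mathbf T_0(\mathbf U|_{\mathcal W_{j-1}})^*\mathbf v_j$.

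In the end $\mathbf U^*\mathbf v_j\in\mathcal W_{j-1}$ for every $j$. Hence all answers agree with the single orthoprojector $\mathbf T=\mathbf U\mathbf T_0\mathbf U^*$. Its range is admissible, since its principal angles with $\mathcal S$ are $\arccos\sqrt{\lambda_i}\le\theta$. Moreover, $\mathbf K\mathbf U\mathbf r_i=\lambda_i\mathbf U\mathbf r_i$.

Let $E=\|\mathbf v_{n+1}-\mathbf U\mathbf f'\|$. As $\mathbf U^*\mathbf v_{n+1}\in\mathcal W_n$, there is $q\in\mathcal P_n$ such that the $\mathbf r_i$-coordinates of $\mathbf f'-\mathbf U^*\mathbf v_{n+1}$ are $q(\lambda_i)\phi_i\sqrt{1-\lambda_i}$. Each has modulus at most $E$, so (5) yields
$$1\le E\,\sqrt{\frac{n+1}{1-\lambda_n}}\ \Lambda_m(H).\tag{7}$$

On the other hand, $\mathbf U\mathbf f$ is its own exact reconstruction, and its unsampled part involves at most $m$ eigenvalues of $\mathbf K$. CG terminates on it within $m$ steps, so $\mathbf R(\mathbf S\mathbf U\mathbf f)=\mathbf U\mathbf f$ by (C3). If $n<m$, then $\mathbf f'=\mathbf f$ and $E=0$, contradicting (7). This proves the first claim.

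For the second, (C1) gives $E\le Le^{-\alpha H}+e^{-H}\le(L+1)e^{-\alpha H}$. Take $n=\lfloor sm\rfloor$, an obstruction (6) of ratio greater than $s$, the nodes of Lemma 1, and $H=nh$. Then (7) gives
$$L+1\ge e^{\varepsilon n}n^{-2}(n+1)^{-1/2}.$$
Decreasing $\varepsilon$ completes the proof. ∎

The construction only needs $\dim\mathcal S,\dim\mathcal S^\perp\ge2n+2$. Both signals lie in $\mathcal T$, and $\mathcal S^\perp\cap\mathcal T=\{\mathbf 0\}$. The reconstruction set of [1] is therefore a single point for each of them, and aiming at another point of that set cannot avoid the bound.

## V. Polynomial Filters

We now replace a CG polynomial by one that is about as small on the signal and is controlled on all of $[a,1]$. For $\alpha=1$, one fixed multiplier suffices.

**Lemma 3.** *Let $0<b<1$ and $1/b\le\kappa_r$. For every $m\ge0$ there are $n\le rm+C\log(m+2)$, with $C=C(b,r)$, and $w\in\mathcal P_{n-m}[b]$ such that*
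$$|w|\le1\quad\text{and}\quad|wp|\le1\quad\text{on }[0,1]\qquad\text{for all }p\in\mathcal P_m[b].$$

*Proof.* For $n>m$, put $x=(\lambda-b)/(1-b)$ and
$$Z(\lambda)=x^mP^{(0,2m)}_{n-m}(2x-1)=\sum_j\binom{n-m}{j}\binom{n+m}{j}(x-1)^jx^{n-j},$$
using the expansion of Jacobi polynomials [14, (4.3.2)]. For a nondecreasing weight, an orthogonal polynomial multiplied by the square root of the weight has its largest modulus at the right endpoint [14, Theorem 7.2]. The weight here is $x^{2m}$, so $|Z|\le1$ on $[b,1]$.

By the expansion, $|Z(0)|$ is the constant term in $\zeta$ of $X^{n-m}Y^{n+m}$, where
$$X=\frac{\sqrt b+\zeta}{\sqrt{1-b}},\qquad Y=\frac{\sqrt b+1/\zeta}{\sqrt{1-b}} .$$
This Laurent polynomial has only negative roots, so its $2n+1$ coefficients are positive and log-concave. Hence the constant term is the largest term for some $\zeta>0$.

For this $\zeta$, write $X=e^{t+u}$ and $Y=e^{t-u}$. Eliminating $\zeta$ gives $\cosh u=\sqrt{1/b-1}\,\sinh t$. Thus $t\ge t_0=\operatorname{artanh}\sqrt b$, and $u\le rt$ by (4). For $n\ge rm$,
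$$|Z(0)|\ge\frac{e^{2nt-2mu}}{2n+1}\ge\frac{e^{2t_0(n-rm)}}{2n+1}.$$
This is at least one for some $n\le rm+C\log(m+2)$.

Define $w$ by $Z/Z(0)=(1-\lambda/b)^mw$. Its zeros lie in $(b,1)$. For $0\le\lambda\le2b$, every factor $1-\lambda/z$ with $z\ge b$ has modulus at most one. For $2b\le\lambda\le1$, we have $\max(1,|p|)\le(\lambda/b-1)^m$, so $\max(1,|p|)\,|w|\le|Z/Z(0)|\le1$. ∎

The same filter controls the extrapolation problem near the left end of the spectrum.

**Lemma 4.** *If $\lambda_k\le a\kappa_\tau$, then $\sum_{i<k}\ell_i+e^H\ell_k\ge\frac12e^{\alpha H}$.*

*Proof.* We may delete the nodes beyond $\lambda_k$. The case $k=0$ is then trivial.

For $k\ge1$, let $Q$ have degree $k$, with values $(-1)^i$ at $\lambda_i$ for $i<k$ and $(-1)^ke^H$ at $\lambda_k$. The sum in question is $Q(0)$. For $0<\xi<\pi$, the polynomial $Q-\cos\xi$ has $k$ zeros $z_i\ge a$.

Lemma 3 with $b=a/\lambda_k$ and $r=\tau$ provides, for each $j$, a polynomial
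$$Z(\lambda)=(1-\lambda/b)^jw(\lambda)=\prod_{l=1}^{J}(1-t_l\lambda/a),\qquad J\le\tau j+O(\log j),$$
bounded by one on $[0,1]$. The numbers $t_l$ are real, and $j$ of them equal $\lambda_k$. Exchanging two products,
$$\prod_l\left|\frac{Q(t_l)-\cos\xi}{Q(0)-\cos\xi}\right|=\prod_{l,i}|1-t_l/z_i|=\prod_i|Z(a/z_i)|\le1 .$$
Take logarithms and average over $\xi$, using
$$\frac1\pi\int_0^\pi\log|2y-2\cos\xi|\,d\xi=\operatorname{arcosh}\max(|y|,1).$$
After dropping nonnegative terms, we get $j\operatorname{arcosh}e^H\le J\operatorname{arcosh}Q(0)$. Letting $j\to\infty$ gives $H\le\tau\log(2Q(0))$. ∎

The next lemma, proved in the Appendix, says that the ranges of Lemmas 3 and 4 together cover $[a,1]$.

**Lemma 5.** *If $\alpha<1$ and $s>s_*$, then $1/a\le\kappa_s\kappa_\tau$.*

**Theorem 3.** *Let $\alpha<1$ and $s>s_*$. There is $n\le sm+O(\log(m+2))$ such that, for every $p\in\mathcal P_m[a]$ and $0<\eta\le1$, some $q\in\mathcal P_n$ satisfies*
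$$|q|\le\min\big\{\max(|p|,\eta),\ 2^\tau\eta^{1-\tau}\big\}\qquad\text{on }[a,1].\tag{8}$$

*Proof.* Put $b=a\kappa_\tau$ and factor $p=p_1p_2$, with $p_1(0)=p_2(0)=1$. Here $p_1$ has the $m_1$ zeros not exceeding $b$, and $p_2$ has the other $m_2$ zeros.

If $m_2=0$, put $q_2=1$. Otherwise $b<1$, and Lemma 5 gives $1/b\le\kappa_s$. Lemma 3 then provides $q_2=wp_2$, of degree at most $sm_2+O(\log(m+2))$, with $|q_2|\le\min(1,|p_2|)$ on $[0,1]$. If $q_1$ satisfies (8) for $p_1$, then $q_1q_2$ satisfies it for $p$.

To find $q_1$, put $n_1=\max(n_0,\lceil sm_1\rceil)$, with $n_0$ from Lemma 2, and
$$e^H=(2/\eta)^\tau,\qquad W=\min\big\{\max(|p_1|/\eta,1),\ e^H\big\}.$$
Let $q_1$ minimize $\max_{[a,1]}|q|/W$ over $\mathcal P_{n_1}$. By the Chebyshev alternation theorem, $q_1/W$ equioscillates at $n_1+1$ nodes $\lambda_i$. By (5), the minimum equals $1/D$, where
$$D=\sum_i\ell_iW(\lambda_i).$$
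It remains to prove $D\ge1/\eta$. Let $k$ be the first index with $W(\lambda_k)=e^H$, or $k=\infty$ if there is none. There are three cases.

1. If $k>m_1$, then $W\ge|p_1|/\eta$ at the first $m_1+1$ nodes. Delete the other nodes and apply (5) to $p_1$ to get $D\ge1/\eta$.
2. If $k\le m_1$ and $\lambda_k\le b$, Lemma 4 gives $D\ge\frac12e^{\alpha H}=1/\eta$.
3. If $k\le m_1$ and $\lambda_k>b$, then $|p_1|$ is nondecreasing to the right of $\lambda_k$. So $W(\lambda_i)=e^H$ for all $i\ge k$, and Lemma 2 gives $D\ge\Lambda_{m_1}(H)\ge2/\eta$. ∎

## VI. Stable Iterative Reconstruction Algorithms

For $M\ge1$, let $q$ minimize $\|q(\mathbf K)\mathbf x^*\|_K$ over the compact convex set
$$\{q\in\mathcal P_n:\ |q|\le M\text{ on }[a,1]\}.$$
The vector $\mathbf e^M(\mathbf y)=q(\mathbf K)\mathbf x^*$ is uniquely determined.

With $n+1$ calls one obtains $\mathbf K\mathbf x^*,\dots,\mathbf K^{n+1}\mathbf x^*$. By (2), the approximation $\mathbf x^*-\mathbf e^M$ is then found from a convex program in $n$ variables. The same calls serve all values of $M$.

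**Lemma 6.** $\|\mathbf e^M(\mathbf y)-\mathbf e^M(\mathbf y')\|_K\le M\|\mathbf y-\mathbf y'\|$.

*Proof.* Let $\mathbf x,\mathbf x'$ be the two exact solutions, and $\mathbf P,\mathbf P'$ the two optimal polynomials evaluated at $\mathbf K$. These operators commute and are self-adjoint in the energy inner product, so
$$\begin{aligned}\|\mathbf P\mathbf x-\mathbf P'\mathbf x'\|_K^2={}&\langle\mathbf P(\mathbf x-\mathbf x'),\mathbf P'(\mathbf x-\mathbf x')\rangle_K\\&-\langle\mathbf P\mathbf x,(\mathbf P'-\mathbf P)\mathbf x\rangle_K-\langle\mathbf P'\mathbf x',(\mathbf P-\mathbf P')\mathbf x'\rangle_K .\end{aligned}$$
The last two inner products are nonnegative, by optimality over a convex set. The first is at most $M^2\|\mathbf x-\mathbf x'\|_K^2\le M^2\|\mathbf y-\mathbf y'\|^2$. ∎

**Theorem 4.** *Let $L>2^{1-\alpha}/\cos\theta$. Let $s>s_*$ if $\alpha<1$, and $s=\sigma$ if $\alpha=1$. Then some method with $sm+O(\log(m+2))$ calls satisfies (C1) and (C2).*

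*Proof.* Let $p$ be the CG polynomial and $E=\|p(\mathbf K)\mathbf x^*\|_K$. Write $\delta=\|\mathbf y-\mathbf y'\|$ for samples in the unit ball. We first construct an approximation whose error $\mathbf e(\mathbf y)\in\mathcal N$ satisfies
$$\|\mathbf e(\mathbf y)\|_K\le16E,\qquad\|\mathbf e(\mathbf y)-\mathbf e(\mathbf y')\|_K\le C_\alpha\delta^\alpha .\tag{9}$$

For $\alpha=1$, take $n$ and $w$ from Lemma 3 with $b=a$ and $r=\sigma$, and use $\mathbf e^M$ with $M=1$. The polynomial $wp$ is feasible and $|w|\le1$, so the error is at most $E$. Lemma 6 gives the second bound.

For $\alpha<1$, take $n$ from Theorem 3, and first let $\|\mathbf y\|=1$. For $j\ge0$, put
$$\eta_j=2^{-j},\qquad M_j=2^\tau\eta_j^{1-\tau},\qquad\mathbf e_j=\mathbf e^{M_j}.$$
Let $\Pi_j$ be the radial projection onto the energy ball of radius $6\eta_j$, and define
$$\mathbf e=\mathbf e_0+\sum_{j\ge1}\Pi_j(\mathbf e_j-\mathbf e_{j-1}).$$
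The sum is finite, because the $n$th CG polynomial is feasible once $M_j\ge a^{-n}$. The vector $\mathbf x^*-\mathbf e$ needs no further calls, since $\mathbf x^*$ cancels in each difference.

If $\eta_j\ge E$, then (8) and $\|\mathbf x^*\|_K\le1$ give $\|\mathbf e_j\|_K\le2\eta_j$. So $\Pi_j$ does not change its argument for these $j$. If $E=0$, it follows that $\mathbf e=\mathbf 0$. Otherwise, let $J$ be the last index with $\eta_J\ge E$. Then
$$\|\mathbf e\|_K\le2\eta_J+\sum_{j>J}6\eta_j=8\eta_J\le16E .$$

The projections $\Pi_j$ are nonexpansive. Lemma 6 therefore gives, for unit samples,
$$\|\mathbf e(\mathbf y)-\mathbf e(\mathbf y')\|_K\le M_0\delta+\sum_{j\ge1}\min(12\eta_j,\,2M_j\delta).$$
Splitting the sum at $\eta_j=\delta^\alpha$ leaves two geometric series, each $O(\delta^\alpha)$.

Extend the map by $\mathbf e(\mathbf y)=\|\mathbf y\|\,\mathbf e(\mathbf y/\|\mathbf y\|)$ and $\mathbf e(\mathbf 0)=\mathbf 0$. If $0<\|\mathbf y'\|\le\|\mathbf y\|\le1$, the normalized samples differ by at most $2\delta/\|\mathbf y\|$. Also $\|\mathbf e\|_K\le16$ on the unit sphere. Hence (9) persists with a larger $C_\alpha$.

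In both cases, finish with $k$ alternating projection steps $\mathbf x\mapsto\mathbf S^\perp\mathbf T(\mathbf y+\mathbf x)$. They replace $\mathbf e$ by $(\mathbf I-\mathbf K)^k\mathbf e$, and so multiply both bounds in (9) by $\sin^{2k}\theta$. By (1),
$$\|\mathbf R(\mathbf y)-\mathbf R(\mathbf y')\|\le\frac{\delta+C_\alpha\delta^\alpha\sin^{2k}\theta}{\cos\theta}.$$
Since $\delta\le2^{1-\alpha}\delta^\alpha$, a number $k$ independent of $m$ ensures (C1) and (C2). ∎

## VII. Explicit Values and Illustrations

**Theorem 5.** *Let $\beta=\max_{u>0}u/\cosh u=0.6627\ldots$ be the Laplace limit constant. Then:*

1. $s_*(\theta,1)=\sigma$, *and* $\beta\tan\theta\le\sigma\le1+\beta\tan\theta$;
2. $s_*(\theta,\alpha)>1$ *if and only if* $\alpha\sigma>1$;
3. $\alpha/(4\cos\theta)\le s_*(\theta,\alpha)\le\max(1,\alpha\tan\theta)$.

*Proof.* We use the curve $\cosh u=\tan\theta\sinh t$, with $t,u>0$. Along it, $du/dt=\coth t\coth u$ is strictly decreasing.

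1) Theorems 2 and 4 give $s_*(\theta,1)\le\sigma$. For the converse, assume $\sigma>1$. The line $u=\sigma t$ then touches the curve at some $t=t_\sigma$. For $t>t_\sigma$, put $r=du/dt$ and $d=\tanh^2t$. Strict concavity gives $u>rt$.

Let $c\downarrow a$, and apply (10) and (11) of the Appendix with $b=a$. Integrating along a semicircle, we obtain
$$I_1\to\pi/r,\qquad I_2-I_0=\operatorname{Re}\int_0^d\Phi'\to2(u-rt)/r>0 .$$
Thus $s_*(\theta,1)\ge r$, and $r\to\sigma$ as $t\downarrow t_\sigma$.

The inequality $t\tan\theta\le\cosh\sigma t$ gives $\sigma\ge\beta\tan\theta$. With $\rho=\beta\tan\theta$, we have
$$\cosh((1+\rho)t)\ge\cosh t\cosh\rho t\ge t\tan\theta\cosh t\ge\tan\theta\sinh t,$$
so $\sigma\le1+\rho$.

2) If $\sigma>\tau$, the curve has a point with $u>\tau t$. Take $c=a\coth^2t<1$ and let $d\uparrow1$. Then $I_0\to2t$ and $I_2\to2u$, so some pair $c,d$ is allowed in (3) and $s_*>1$. If $\sigma\le\tau$, Lemma 4 applies to every node. By Lemma 1, no obstruction then exists, so $s_*=1$.

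3) The factor $\sqrt{(d-\lambda)/(1-\lambda)}$ of $\omega$ decreases on $[0,d]$. Let $B$ be its value at $c$. Then
$$I_0\ge2B\operatorname{arsinh}\sqrt{\frac a{c-a}},\qquad I_1\ge\pi B,\qquad I_2\le2B\operatorname{arsinh}\sqrt{\frac{d-c}{c-a}} .$$
By concavity of $\operatorname{arsinh}$, the condition $I_0<\alpha I_2$ implies $a<\alpha^2(d-c)$. Hence $\pi/I_1\le1/B<\alpha\tan\theta$.

Finally, $\kappa_r\le1+r^2/\beta^2\le4r^2$. Lemma 5 now gives the lower bound for $\alpha<1$, and monotonicity in $\alpha$ gives it for $\alpha=1$. ∎

For example, $\sigma\approx1.35$ at $\theta=\pi/3$, so Lipschitz stability costs about 35% more iterations. At $\cos\theta=0.01$, the factor lies between 66 and 68. In terms of the condition number bound $\kappa=1/\cos^2\theta$ of [1], it is asymptotic to $\beta\sqrt\kappa$.

## VIII. Conclusion

Beyond the angle $\pi/4$, no deterministic frame-less method has both the signal-by-signal speed of CG and a stability bound (A4) that is uniform in the iteration count. The necessary and sufficient asymptotic slowdown is $\sigma$ for Lipschitz stability, and $s_*(\theta,\alpha)$ for Hölder stability.

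These are worst-case statements over admissible guiding subspaces, and they count only projector calls. The matching algorithms store a Krylov basis and solve convex programs. Randomized methods, short recurrences, and rounding errors are not covered.

## Appendix: Proof of Lemma 5

### A. A potential with a point mass

For $t,u>0$, put
$$b=\frac{\sinh^2t}{\sinh^2t+\cosh^2u},\quad d=\tanh^2t,\quad r=\coth t\coth u,\quad\text{so that}\quad\frac{d-b}{1-b}=\frac1{r^2}.\tag{10}$$
The function
$$\varphi(\lambda)=\frac r{\lambda-b}\sqrt{\frac{\lambda-d}{\lambda-1}}$$
has residue one at $b$ and behaves as $r/\lambda$ at infinity. Hence
$$\varphi(\lambda)=\frac1{\lambda-b}+\int\frac{d\nu_1(z)}{\lambda-z},$$
where $\nu_1$ has density $|\varphi|/\pi$ on $[d,1]$ and mass $r-1$. The substitution $y^2=(d-\lambda)/(1-\lambda)$ gives
$$\operatorname{Re}\int_0^d\varphi=\text{p.v.}\int_0^{\sqrt d}\Big(\frac{2r}{1-r^2y^2}-\frac{2r}{1-y^2}\Big)dy=2(u-rt).\tag{11}$$

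For $r>1$, the infimum in (4) is attained at some $t_r$. With $u_r=rt_r$, stationarity reads $r=\coth t_r\coth u_r$. Thus $u_r\tanh u_r=t_r\coth t_r>1$, which implies
$$u_r>\log3,\qquad\coth u_r<5/4.\tag{12}$$

### B. Construction of an obstruction

Suppose that $1/a>\kappa_s\kappa_\tau$. We construct an obstruction of ratio $s$. Lemmas 1 and 2, applied at a ratio strictly between $s_*$ and $s$, then contradict each other.

Apply part A to $(t_s,u_s)$. Then $r=s$ and $b=1/\kappa_s$, and (11) vanishes. Since $\varphi$ is purely imaginary on $E_1=[d,1]$,
$$\int\log|1-\lambda/z|\,d\nu_1(z)=-\log(\lambda/b-1)\qquad(\lambda\in E_1).\tag{13}$$
Evaluating $\varphi(0)$ gives
$$\int\frac bz\,d\nu_1(z)=\coth u_s-1<\frac14.\tag{14}$$

From now on, write $t=t_\tau$ and $u=u_\tau=\tau t$. Put
$$\Delta=\frac b{\sinh^2t+\cosh^2u},\qquad E_0=[a',c]=[\Delta\sinh^2t,\ \Delta\cosh^2t].$$
Then $a'=b/\kappa_\tau>a$ and $c<b<d$.

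Let $G(\lambda,z)$ be the Green function of $\overline{\mathbb C}\setminus E_0$, let $g=G(\cdot,\infty)$, and let $\mu_z$ be harmonic measure on $E_0$ seen from $z$. We have $g(0)=2t$, $g(b)=2u$, and $g'(z)=((z-a')(z-c))^{-1/2}$ for $z>c$. In particular $g'(z)>1/z$, so
$$e^{g(z)}\ge e^{2u}z/b>9z/b\qquad(z\in E_1).\tag{15}$$

Define
$$v(\lambda)=g(\lambda)+\int\big(g(\lambda)-G(\lambda,z)\big)\,d\nu_1(z).$$
This function vanishes on $E_0$. Up to a constant, it equals $\int\log|\lambda-z|\,d(\nu_0+\nu_1)(z)$, where
$$\nu_0=\mu_\infty+\int(\mu_\infty-\mu_z)\,d\nu_1(z)$$
has mass one. The Poisson kernel bound and (15) give
$$\frac{d\mu_z}{d\mu_\infty}\le1+\frac2{e^{g(z)}-1}\le1+\frac b{4z}.$$
By (14), $0\le\nu_0\le s\mu_\infty$. Both $\nu_0$ and $\nu_1$ therefore have nonnegative densities in $L^{3/2}$.

Next we bound $v$ on $E_1$. Put $X=2e^{-2u}\cosh^2t$. Since $t<u$, (12) gives $X<1$. The function
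$$g(\lambda)-G(\lambda,z)-\log|1-\lambda/z|$$
is bounded and harmonic in $\lambda$ off $E_0$, with nonnegative boundary values. It is therefore nonnegative, and (13) gives
$$v(\lambda)\ge g(\lambda)-\log(\lambda/b-1)\qquad(\lambda\in E_1).$$
The right side decreases on $(b,\infty)$ to the limit
$$h=\log\frac{4b}\Delta=\log(2\cosh2t+2\cosh2u)\ge2u+\log(1+X)\ge2u+X\log2 .$$

Finally, mapping the complement of $E_0$ onto the exterior of the unit disc gives
$$g(0)-G(0,z)=\log\frac{1+e^{2t-g(z)}}{1+e^{-2t-g(z)}}\le2e^{-g(z)}\sinh2t .$$
Using (12), (14), (15), and $\tau=\coth t\coth u$, we obtain
$$\tau v(0)\le2u+\tfrac12\tau e^{-2u}\sinh2t=2u+\tfrac12X\coth u<2u+\tfrac58X<h .$$
Thus $v/s$ is an obstruction of ratio $s$. ∎
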